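# Instance-optimal penalized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real feature $X$ carries a label $Y\in\{-1,1\}$, and $|E(Y\mid X)|\ge\eta$. Mohammadi (2006) penalized the empirical risk by the number of thresholds. She obtained the rate $(\log n)/n$ and a lower bound of order $1/n$. We instead charge each interval the logarithm of the number of features it contains. For every Bayes rule, with finitely or infinitely many thresholds, we bound the excess risk of the resulting estimator from above and below by a deterministic bias. The leading constants are arbitrarily close to one, and the remainder contains neither the penalty nor a logarithm. A hold-out step removes the need to know $\eta$. We then prove a lower bound at every Bayes rule, valid even for estimators that know this rule up to a small deformation of the axis. It matches the upper bound in order and, for a constant noise level, in the leading constant of the bias. Penalties on the number of thresholds can miss this bound by a factor $\log n$.

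*Mathematics Subject Classification:* Primary 62G05, secondary 62C20, 62H30.

*Key words:* Classification, penalization, threshold-based classifiers, bounded noise, local minimax risk, instance optimality.

## 1 Introduction

Risk bounds for penalized empirical risk minimizers usually take the form of oracle inequalities, see for example [vdG01] and [Mas07]. In such a bound the estimator pays an approximation error plus a penalty. We show that in threshold estimation the penalty need not be paid, and that what remains is unavoidable at every Bayes rule.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in\mathbb R$ and $Y_i\in\{-1,1\}$. Put $f(x):=E(Y\mid X=x)$ and suppose $|f|\ge\eta$. The Bayes rule is $h_0:=\operatorname{sign}f$, and its sign changes are called thresholds. The excess risk of a classifier $h$ is $\Delta(h):=P(h(X)\ne Y)-P(h_0(X)\neq Y)$.

Mohammadi [Moh06] considers a Bayes rule with an unknown number $K$ of thresholds. Her main result (Theorem 3.2 there) bounds the excess risk at the observed features by a multiple of $(K\log n+1)/(n\eta)$. Her lower bound has order $1/n$.

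For known $K\le n\eta^2$, Massart and Nédélec [MN06] give the upper bound $K(1+\log(n\eta^2/K))/(n\eta)$, and they show that rich classes require the logarithm. Giné and Koltchinskii [GK06] refine the logarithm by a capacity function, and Zhivotovskiy and Hanneke [ZH18] refine it by a local entropy. Under Tsybakov noise with exponent in $(0,1)$ it was recently removed in [HWX26]. All these results concern a given class containing $h_0$.

The closest work is in change-point regression. Brunel [Bru18] shows that one segment is estimated at the minimax rate $(\log n)/n$, and at rate $1/n$ if its length is bounded below. Verzelen et al. [VFLR23] locate a change-point at the parametric rate once its squared energy exceeds a multiple of $\log(n/m)$, where $m$ is the size of the shorter adjacent segment. Their condition is optimal in the worst case. We know of no earlier result that determines the attainable risk for every configuration of thresholds.

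Our main result does this. Fix $\epsilon>0$ and put $\beta:=\log\frac{1+\eta}{1-\eta}$. Let $B(t)$ be the excess risk of a minimizer of
$$t\beta\,\Delta(h)+\sum_j\log\big(3+t\eta^2\ell_j(h)\big),\tag{1.1}$$
where the $\ell_j(h)$ are the probabilities of the maximal intervals on which $h$ is constant. With $K(h)$ the number of thresholds of $h$, let
$$V(n):=\min_h\Big\{\Delta(h)+\frac{K(h)+1}{n\eta}\Big\}.\tag{1.2}$$
Our penalized estimator satisfies, for all $n$ and all measurable $h_0$,
$$(1-\epsilon)B(n)-CV(n)\le E\Delta(\hat h_n)\le(1+\epsilon)B((1-\epsilon)n)+CV(n).$$
Conversely, let $|f|\equiv\eta$, and suppose an estimator knows $h_0$ up to a deformation that changes probabilities of intervals by at most a factor $1+\epsilon$. Its maximal risk is still at least $(1-\epsilon)B((1+\epsilon)n)-CV(n)$, and at least $c\,(V(n)-1/(n\eta))$.

When $h_0$ has $K$ thresholds and intervals of probabilities $\ell_0,\dots,\ell_K$, the upper bound gives
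$$E\Delta(\hat h_n)\le\frac{1+4\epsilon}{n\beta}\min\Big\{\Big\lfloor\frac K2\Big\rfloor\log\Big(3+\frac{n\eta^2}{K}\Big),\ \sum_{j=1}^{K-1}\log_+\frac{\ell_{j+1}}{\ell_j}\Big\}+\frac{C(K+1)}{n\eta},\tag{1.3}$$
where the minimum is $0$ for $K\le1$. The first entry recovers the rate of [MN06] without knowledge of $K$. The second does not depend on $n$.

Section 2 treats a general loss and penalty. Section 3 applies it to thresholds. In Section 4 we tune the penalty from the data and show that counting thresholds is not enough. Lower bounds are developed in general in Subsection 5.1 and for thresholds in Subsection 5.2.

Throughout, $\epsilon\in(0,1/4]$ is fixed. The positive constants $c,C,C_0,C_1$ depend only on $\epsilon$, and $c,C$ may change from line to line. We have not optimized them. Minimizers are chosen measurably, with ties broken arbitrarily.

## 2 A general risk bound without the penalty

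Let $L_n$ and $L$ be the empirical and true risks for a bounded loss, and let $h_0$ minimize $L$ over all classifiers. Set
$$\Delta(h):=L(h)-L(h_0),\qquad \Delta_n(h):=L_n(h)-L_n(h_0).$$
Take a class $\mathcal H$, a number $s>0$ and a penalty $\Lambda_n$, which may depend on the data. Let $\hat h_n$ minimize $J_n:=s\Delta_n+\Lambda_n$ over $\mathcal H$. For a deterministic penalty $\Lambda\ge0$, define
$$\Phi(s):=\inf_{h\in\mathcal H}\{s\Delta(h)+\Lambda(h)\}.$$
This function is concave and non-decreasing. If $h^\circ$ attains $\Phi(s_0)$, then $\Delta(h^\circ)$ is a supergradient at $s_0$. Hence, for $s_1<s_2$,
$$\frac{\Phi(s_2)-\Phi(s_1)}{s_2-s_1}\ \begin{cases}\le\Delta(h^\circ)&\text{if }s_0\le s_1,\\ \ge\Delta(h^\circ)&\text{if }s_0\ge s_2.\end{cases}\tag{2.1}$$

An oracle inequality bounds the risk by a value of $\Phi$. We bound it by a slope of $\Phi$, so that the penalty cancels. Related ideas are Catoni's localization by comparing two temperatures [Cat07] and the variational descriptions of the excess risk in [Cha14] and [vdGW17].

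The cancellation requires a union bound in two steps, in the spirit of the splitting into error types in [Gal85].

**Lemma 2.1** *Let $\mathcal T$ be finite. For $T\in\mathcal T$, let $U_T$ be integrable and let $Z_T\ge0$ satisfy $EZ_T\le\Gamma e^{-y_T}$. Then*
$$E\log\sum_Te^{-U_T}Z_T\le-E\min_T(U_T+y_T)+\log(\Gamma\,\#\mathcal T).$$

**Proof** The sum is at most $e^{-\min_T(U_T+y_T)}\sum_Te^{y_T}Z_T$. Apply Jensen's inequality to the logarithm of the last sum. □

**Assumption (A)** For some $\gamma_0\in(0,1/4]$ and $D\ge0$, and for $\gamma=\pm\gamma_0$,
$$EJ_n(\hat h_n)\le\Phi(s)+D,\qquad E\inf_{h\in\mathcal H}\{J_n(h)-\gamma s\Delta(h)\}\ge\Phi((1-\gamma-\epsilon\gamma_0)s)-D.$$

**Theorem 2.2** *Suppose Assumption (A), and let $h^\circ$ attain $\Phi(s_0)$. Then*
$$E\Delta(\hat h_n)\le(1+\epsilon)\Delta(h^\circ)+\frac{2D}{\gamma_0s}\quad\text{if }s_0\le(1-2\gamma_0)s,$$
$$E\Delta(\hat h_n)\ge(1-\epsilon)\Delta(h^\circ)-\frac{2D}{\gamma_0s}\quad\text{if }s_0\ge(1+\gamma_0)s.$$

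**Proof** Inserting $\hat h_n$ in the infimum gives
$$\gamma s\,E\Delta(\hat h_n)\le\Phi(s)-\Phi((1-\gamma-\epsilon\gamma_0)s)+2D.\tag{2.2}$$
Use (2.1), first with $\gamma=\gamma_0$ and then with $\gamma=-\gamma_0$. □

## 3 An application: estimating thresholds

From now on the loss is the indicator of misclassification. The distribution function $G$ of $X$ is continuous and unknown. Our criterion uses only the order of the features. We may therefore replace $X$ by $G(X)$ and take $X$ uniform on $[0,1)$.

**Assumption (B)** For some $\eta\in(0,1-\epsilon]$, one has $|f(X)|\ge\eta$ almost surely.

Then $\eta=\tanh(\beta/2)$ and $2\eta\le\beta\le2\eta/\epsilon$. Write $|S|$ for Lebesgue measure and $\mu(S):=\int_S|f|\,dx$, so that $\Delta(h)=\mu(h\ne h_0)$.

Let $\mathcal H$ consist of the right-continuous functions $h:[0,1)\to\{-1,1\}$ with finitely many jumps. We do not require $h_0\in\mathcal H$. The $K(h)$ jumps are the thresholds of $h$. They cut $[0,1)$ into intervals, which we call *runs*. The $j$th run has length $\ell_j(h)$ and contains $n_j(h)$ features. Define
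$$\hat h_n:=\arg\min_{h\in\mathcal H}\big(L_n(h)+p^2(h)\big),\qquad p^2(h):=\frac\lambda n\sum_{j=0}^{K(h)}\Big\{A+\log\Big(1+\frac{n_j(h)}{\lambda^2}\Big)\Big\}.\tag{3.1}$$
The criterion is additive over runs, so dynamic programming minimizes it in $O(n^2)$ steps. Sums of logarithms of segment lengths are familiar from the description length criterion of [DLR06] and the modified BIC of [ZS07]. Such a penalty favours clustered thresholds, whereas that of [VFLR23] favours well spread ones.

For the proofs, fix $t\in[n/2,3n]$ and put $N:=t\eta^2$. For a tuple $u=(u_1\le\dots\le u_k)$ in $[0,1]$, set $|u|:=k$, $u_0:=0$, $u_{k+1}:=1$ and
$$\Lambda(u):=\sum_{j=0}^k\log\big(3+N(u_{j+1}-u_j)\big)-\log(3+N).$$
Deleting an entry decreases $\Lambda$, and $\Lambda\ge0$. Since $3+x+z+z'\le(3+x)(1+z)(1+z')$ for $x,z,z'\ge0$, tuples of equal length satisfy
$$|\Lambda(u)-\Lambda(u')|\le2\sum_i\log(1+N|u_i-u_i'|).\tag{3.2}$$

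Let $\Lambda(h)$ be the value at the thresholds of $h$, and define $\Phi$ as in Section 2. The infimum is attained: only boundedly many thresholds compete, the tuples of a given length form a compact set, and removing empty runs does not increase the criterion. The same applies to (1.2). Thus $B(t)=\Delta(h_t)$, where $h_t$ is any classifier attaining $\Phi(t\beta)$.

**Lemma 3.1** *(i) For $g\in\mathcal H$ and $s>0$, there is an $h\in\mathcal H$ with $K(h)\le K(g)$ and*
$$s\Delta(h)+\Lambda(h)\le\Phi(s)+2s\Delta(g).$$

*(ii) Let $T\in\mathcal H$ have thresholds $\tau_1<\dots<\tau_k$, and let $h\in\mathcal H$ agree with $T$ somewhere in every run of $T$. Then $h$ has thresholds $x_1<\dots<x_k$ with $\sum_i|x_i-\tau_i|\le|\{h\ne T\}|$.*

**Proof** (i) Let $h$ minimize $s\mu(h\ne g)+\Lambda(h)$. If $h=-g$ on a whole run of $h$, flipping that run lowers the criterion. So $g$ takes the sign of $h$ in every run of $h$, and $K(h)\le K(g)$. The inequality follows because $|\mu(h'\ne g)-\Delta(h')|\le\Delta(g)$ for all $h'$.

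(ii) Let $\alpha_j<\omega_j$ be the infimum and supremum of the points in the $j$th run of $T$ where $h=T$. The signs of $h$ just left of $\omega_{i-1}$ and at $\alpha_i$ differ. So $h$ has a threshold $x_i\in[\omega_{i-1},\alpha_i]$. These intervals are disjoint, the $i$th contains $\tau_i$, and $h\ne T$ in their interiors. □

A *grid tuple* is a non-decreasing tuple, possibly empty, with entries in $[0,1)\cap N^{-1}\mathbb Z$. We write $u\subset v$ if $u$ is a subsequence of $v$. Let $\mathcal H_v$ be the set of $h\in\mathcal H$ whose thresholds, rounded down to the grid, form $v$. Put
$$\delta:=\frac{\epsilon^2}{12},\quad b:=\frac\beta{1+\delta},\quad\gamma_0:=\frac{\epsilon\delta}8,\quad\theta:=\epsilon\gamma_0,\quad q_1:=1+\frac\delta2,$$
and define $q$ by $1/q_1+2/q=1$. For $g\in\mathcal H$, set $D(g):=K(g)+1+n\eta\Delta(g)$.

The next lemma drives both the upper and the lower bound.

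**Lemma 3.2** *Suppose Assumption (B). There is a constant $C_0$ with the following property. Let $n\le m\le2n$, $|\gamma|\le\gamma_0$ and $1\le a\le2$. Let $w(v)\ge0$ be weights, possibly depending on the data, such that*
$$\sum_{v\supset u}C_0^{|v|}\,\|w(v)\|_q\le\Gamma e^{-a\Lambda(u)}\quad\text{for all grid tuples }u.\tag{3.3}$$
*Then, for every $g\in\mathcal H$,*
$$E\log\sum_vw(v)\sup_{h\in\mathcal H_v}e^{-bm(\Delta_m(h)-\gamma\Delta(h))}\le-a\,\Phi\Big(\frac{(1-\gamma-\theta)bm}a\Big)+\log\Gamma+CD(g).$$

**Proof** *Step 1: making $g$ the Bayes rule.* Couple each $Y_i$ with a label $Y_i'$ so that the triples $(X_i,Y_i,Y_i')$ are i.i.d. and
$$E(Y'\mid X)=|f(X)|g(X),\qquad P(Y'\ne Y\mid X)=|f(X)|\,\mathbb 1(g(X)\ne h_0(X)).$$
Set
$$\mu_m(S):=\frac1m\sum_{i=1}^mY_i'g(X_i)\mathbb 1_S(X_i),\qquad W:=\mu_m-\gamma\mu.$$
Then $E\mu_m(S)=\mu(S)$. For all $h$,
$$\Delta_m(h)-\gamma\Delta(h)\ge W(h\ne g)-\zeta,\tag{3.4}$$
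where $\zeta:=\frac2m\#\{i:Y_i\ne Y_i'\}+\Delta(g)-\Delta_m(g)$ has mean $2\Delta(g)$.

Let $T(h)$ be obtained from $g$ by flipping those runs of $g$ on which $h=-g$ throughout. There are at most $2^{K(g)+1}$ values of $T(h)$. If $T=T(h)$, then $\{h\ne g\}$ is the disjoint union of $\{T\ne g\}$ and $\{h\ne T\}$, and Lemma 3.1(ii) applies to $h$ and $T$. By (3.4), the sum in the lemma is at most
$$e^{bm\zeta}\sum_Te^{-bmW(T\ne g)}Z_T,\qquad Z_T:=\sum_vw(v)\sup_{h\in\mathcal H_v,\ T(h)=T}e^{-bmW(h\ne T)},\tag{3.5}$$
where an empty supremum is $0$.

*Step 2: a fixed set.* Put $y:=q_1b\le(1-\delta/4)\beta$. By concavity of $\tanh$,
$$\eta-\tanh(y/2)\ge(1-\eta^2)(\beta-y)/2\ge2\gamma_0\eta.$$
Hence
$$E(e^{-yY'g(X)}\mid X)=1-\sinh y\,\big(|f(X)|-\tanh(y/2)\big)\le1-2\gamma_0y|f(X)|.$$
Since $b\ge\eta$ and $m\ge t/3$, every fixed set $S$ satisfies
$$\|e^{-bmW(S)}\|_{q_1}\le e^{-\gamma_0bm\mu(S)}\le e^{-\kappa N|S|},\qquad\kappa:=\gamma_0/3.\tag{3.6}$$

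*Step 3: cells containing thresholds.* Fix $T$ and $v$, and let $k:=|v|$. Put $U:=[0,1)\cap\bigcup_i[v_i,v_i+1/N)$ and
$$\Xi:=\sup_{h\in\mathcal H_v}\big|(\mu_m-\mu)(U\cap\{h\ne T\})\big|.$$
We claim that
$$\|e^{bm\Xi}\|_q\le C_1^k.\tag{3.7}$$
This is trivial for $k=0$. For $k\ge1$, put $z:=qb\le C\eta$. Symmetrization gives $Ee^{zm\Xi}\le Ee^{2zM}$, where
$$M:=\sup_{h\in\mathcal H_v}\Big|\sum_i\sigma_i\mathbb 1_{U\cap\{h\ne T\}}(X_i)\Big|$$
and the $\sigma_i$ are independent random signs.

These sets form a class of VC dimension at most $k+1$. Condition on the features, and let $\nu$ of them lie in $U$. The chaining bound for VC classes gives a conditional mean of $M$ at most $C\sqrt{k\nu}$ (see [BLM13], Chapter 13). By the bounded differences inequality, the conditional mean of $e^{2zM}$ is at most
$$\exp(Cz\sqrt{k\nu}+2z^2\nu)\le\exp(Ck+3z^2\nu).$$
Finally, $Ee^{3z^2\nu}\le\exp\{(mk/N)(e^{3z^2}-1)\}\le e^{Ck}$. This proves (3.7).

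*Step 4: the mean of $Z_T$.* Consider the $h\in\mathcal H_v$ with $T(h)=T$ and a given value of $h(0)$, and suppose there is one. They all have the same set $S:=\{h\ne T\}\setminus U$. They satisfy $W(h\ne T)\ge W(S)-\Xi$, since $W\ge\mu_m-\mu$.

Let $\tau$ be the tuple of thresholds of $T$. Apply Lemma 3.1(ii) to one such $h$ and round the $x_i$ down. This gives $u\subset v$ with $|u|=K(T)$ and
$$N|S|\ge N\sum_i|u_i-\tau_i|-2|v|.$$
Take $C_0:=C_1e^{2\kappa}$. Hölder's inequality with exponents $q,q_1,q$, together with (3.6) and (3.7), yields
$$EZ_T\le2\sum_{|u|=K(T)}e^{-\kappa N\sum_i|u_i-\tau_i|}\sum_{v\supset u}C_0^{|v|}\|w(v)\|_q.$$
By (3.3) and (3.2),
$$EZ_T\le2\Gamma e^{-a\Lambda(T)}\prod_i\sum_{u_i}(1+N|u_i-\tau_i|)^4e^{-\kappa N|u_i-\tau_i|}\le\Gamma C^{K(g)+1}e^{-a\Lambda(T)}.\tag{3.8}$$

*Step 5: the sum over $T$.* Let $\xi:=\sum_R((1-\theta)\mu(R)-\mu_m(R))_+$, where $R$ ranges over the runs of $g$. We have $\operatorname{Var}\mu_m(R)\le\mu(R)/(m\eta)$, and $(x-x')_+\le x^2/(4x')$ for $x'>0$. Therefore
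$$E\xi\le\frac{K(g)+1}{4\theta m\eta}.$$
As $\{T\ne g\}$ is a union of runs of $g$,
$$W(T\ne g)\ge(1-\gamma-\theta)\mu(T\ne g)-\xi\ge(1-\gamma-\theta)\Delta(T)-2\Delta(g)-\xi.$$
Apply Lemma 2.1 to (3.5) with $y_T=a\Lambda(T)$, using (3.8). Since $bm\le Cn\eta$, the terms involving $\zeta$, $\xi$ and $\Delta(g)$ contribute at most $CD(g)$. □

We can now prove the main result.

**Theorem 3.3** *There is an $A$, depending only on $\epsilon$, such that the following holds. Suppose Assumption (B) and $1+\epsilon/4\le\lambda\beta\le1+\epsilon/2$. Then, for every $n$, the estimator (3.1) satisfies*
$$(1-\epsilon)B(n)-CV(n)\le E\Delta(\hat h_n)\le(1+\epsilon)B((1-\epsilon)n)+CV(n).$$

**Proof** Let $g$ attain $V(n)$, so that $D(g)=n\eta V(n)$. Put $s:=n/\lambda$ and $a:=b\lambda\in[1+\epsilon/8,2]$. Then $\hat h_n$ minimizes $J_n=s\Delta_n+\Lambda_n$, where
$$\Lambda_n(h):=AK(h)+\sum_j\log(1+n_j(h)/\lambda^2)-\log(1+n/\lambda^2).$$
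Note that $cN\le n/\lambda^2\le CN$. We verify Assumption (A) with $D=CD(g)$.

Take $w(v):=\sup_{h\in\mathcal H_v}e^{-a\Lambda_n(h)}$. The $j$th run of any $h\in\mathcal H_v$ contains $[v_j+1/N,v_{j+1})$. Let $x_j\ge0$ be the length of this interval and $M_j$ the number of features in it. Chernoff's bound gives
$$E(1+M_j/\lambda^2)^{-aq}\le\Big(1+\frac{nx_j}{2\lambda^2}\Big)^{-aq}+e^{-nx_j/8}\le C\big(3+N(v_{j+1}-v_j)\big)^{-aq}.$$
Multinomial counts are negatively associated [JP83]. So the mean of a product of non-negative decreasing functions of the $M_j$ is at most the product of the means. It follows that
$$\|w(v)\|_q\le C\,(Ce^{-A})^{|v|}e^{-a\Lambda(v)},\tag{3.9}$$
with $C$ independent of $A$.

Let $\phi(x):=(3+x)^{-a}$ and $\Sigma:=\sum_{i\ge0}\phi(i)\le C$. One of $i$ and $x-i$ is at least $x/2$, so
$$\sum_{0\le i\le x}\phi(i)\phi(x-i)\le8\Sigma\,\phi(x).$$
Thus summing $e^{-a\Lambda}$ over one entry of a grid tuple gives at most $8\Sigma$ times its value with that entry deleted. A tuple $v$ has at most $2^{|v|}$ sets of positions at which $u$ can occur. Hence, for $0<z\le\min\{1/2,1/(32\Sigma)\}$,
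$$\sum_{v\supset u}z^{|v|}e^{-a\Lambda(v)}\le\sum_{r\ge0}(2z)^{|u|+r}(8\Sigma)^re^{-a\Lambda(u)}\le2e^{-a\Lambda(u)}.$$
By (3.9), we can fix $A$ so that (3.3) holds with $\Gamma=C$.

For $m=n$, the sum in Lemma 3.2 is at least $\sup_h\exp\{-a(J_n(h)-\gamma s\Delta(h))\}$. That lemma therefore gives the second part of Assumption (A).

For the first part, take $h$ from Lemma 3.1(i). Jensen's inequality gives $E\Lambda_n(h)\le\Lambda(h)+C(K(g)+1)$. So $EJ_n(\hat h_n)\le EJ_n(h)\le\Phi(s)+CD(g)$.

Apply Theorem 2.2 with $s_0=t\beta$. For $t=(1-\epsilon)n$ we have $s_0/s\le1-\epsilon/2$, and for $t=n$ we have $s_0/s\ge1+\epsilon/4$. In both cases $D(g)/s\le CV(n)$. □

**Corollary 3.4** *If in addition $h_0\in\mathcal H$ has $K$ thresholds, then (1.3) holds for every $n$. For a fixed distribution, $\limsup_n nE\Delta(\hat h_n)\le C(K+1)/\eta$.*

**Proof** Clearly $V(n)\le(K+1)/(n\eta)$.

Every threshold of $h_t$ is a threshold of $h_0$. Otherwise, moving it by a small $x$ in the appropriate direction lowers $t\beta\Delta$ by at least $2Nx$ and raises $\Lambda$ by at most $Nx/3$. So $h_t$ arises by flipping some runs of $h_0$, say those with indices in $\mathcal F$.

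Within a run of $h_t$, flipped and unflipped runs of $h_0$ alternate. At least one is unflipped, as in the proof of Lemma 3.1(i). The term of $\Lambda(h_0)$ for the leftmost unflipped one is at most the term of $\Lambda(h_t)$ for the whole run. Each other unflipped run has an index $j+1$, where $j\in\mathcal F$ and both ends of run $j$ are thresholds of $h_0$ but not of $h_t$. These $j$ form a set $\mathcal F'\subset\{1,\dots,K-1\}$ without consecutive elements, so $\#\mathcal F'\le\lfloor K/2\rfloor$. Thus
$$t\beta B(t)\le\Lambda(h_0)-\Lambda(h_t)\le\sum_{j\in\mathcal F}\log(3+N\ell_j)+\sum_{j\in\mathcal F'}\log(3+N\ell_{j+1}).$$

By concavity, the last sum is at most $\lfloor K/2\rfloor\log(3+N/K)+CK$. It is also at most the first sum plus $\sum_{j=1}^{K-1}\log_+(\ell_{j+1}/\ell_j)$. Moreover, $2\log(3+x)\le\epsilon x+C$ and $N\sum_{\mathcal F}\ell_j\le t\beta B(t)/2$. With $H$ the minimum in (1.3) and $t=(1-\epsilon)n$, we obtain
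$$(1-\epsilon/2)\,t\beta B(t)\le H+C(K+1).$$
Theorem 3.3 now gives (1.3). For a fixed distribution the right side is bounded in $n$, so $\mathcal F$ is eventually empty and $B(t)=0$. □

**Example 3.5** Let $|f|\equiv\eta$, and let $h_0$ have runs of lengths $\frac12,\ r,\ \ell,\ \frac12-r-\ell$, with $1/N\le\ell\le r/2\le1/16$.

For large $N$, the classifier $h_t$ flips neither long run, because $\Lambda(h_0)\le3\log(3+N)$. Flipping one or both short runs leaves a single threshold, and the three resulting penalties differ by at most $\log2$. The best of the three therefore flips only the run of length $\ell$. With $y:=\log(3+N\ell)+\log(3+Nr)$, comparison with $h_0$ gives
$$B(t)=\begin{cases}\eta\ell&\text{if }t\eta\beta\ell<y-\log2,\\0&\text{if }t\eta\beta\ell>y.\end{cases}$$
So the signal needed to recover a short run is governed by the logarithm of its distance $Nr$ from another threshold. This can be far smaller than $\log n$.

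## 4 Choice of the penalty

We first remove the dependence on $\eta$. Hold-out selection is known to adapt to the margin, see [Mas07], Chapter 8. A plain union bound over a geometric grid of $\lambda$ would cost $(\log\log n)/(n\eta)$. We avoid this by pairwise comparisons, in the spirit of the tests of [Bir06].

Let $\lambda_k:=(\epsilon/2)(1+\epsilon/8)^k$, for those $k\ge0$ with $\lambda_k\le n$. Let $\hat h^k$ be the estimator (3.1) with $\lambda=\lambda_k$. Take $m:=\lceil\epsilon n\rceil$ further observations. On these, let $L'$ be the empirical risk and $d'_{kl}$ the fraction of features where $\hat h^k\ne\hat h^l$. With $r_k:=\epsilon^2/(16\lambda_k)$, define
$$S(k,l):=L'(\hat h^k)-L'(\hat h^l)+(r_k-r_l)d'_{kl}+(\lambda_k-\lambda_l)/m.$$
This matrix is antisymmetric. By the minimax theorem there is a probability vector $\pi$ with $\sum_l\pi_lS(k,l)\ge0$ for all $k$. Let $\tilde h:=\hat h^l$ with probability $\pi_l$.

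**Theorem 4.1** *Suppose Assumption (B). The estimator $\tilde h$, which depends only on $\epsilon$ and the data, satisfies*
$$E\Delta(\tilde h)\le(1+\epsilon)^2B((1-\epsilon)n)+CV(n).$$

**Proof** If $n\eta\le1$, then $V(n)\ge1$ and the bound is trivial. Otherwise fix $k$ such that $\lambda_k$ meets the condition of Theorem 3.3. Then $r_k\le\epsilon\eta/8$.

Condition on the first $n$ observations. Write $\Delta^l:=\Delta(\hat h^l)$ and $d_l:=|\{\hat h^k\ne\hat h^l\}|\le(\Delta^k+\Delta^l)/\eta$. Set
$$\zeta_l:=S(k,l)-ES(k,l)-(r_k+r_l)d_l-\lambda_l/m.$$
Then
$$S(k,l)=\Delta^k-\Delta^l+2r_kd_l+\frac{\lambda_k}m+\zeta_l\le\Big(1+\frac\epsilon4\Big)\Delta^k-\Big(1-\frac\epsilon4\Big)\Delta^l+\frac{\lambda_k}m+\zeta_l.\tag{4.1}$$

Up to a constant, $S(k,l)$ is an average of $m$ i.i.d. variables bounded in absolute value by $2\cdot\mathbb 1(\hat h^k\ne\hat h^l)$. Put $y_l:=(r_k+r_l)/4\le1/2$. From $e^x\le1+x+x^2$ for $x\le1$, we get $Ee^{my_l\zeta_l}\le e^{-y_l\lambda_l}$. Hence
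$$\sum_lE(\zeta_l)_+\le\sum_l\frac{e^{-y_l\lambda_l}}{my_l}\le\frac Cm\sum_{l\le k}\lambda_l+\frac{C\lambda_k}m\sum_{l>k}e^{-c\lambda_l/\lambda_k}\le\frac{C\lambda_k}m.$$
Averaging (4.1) with weights $\pi_l$ and taking expectations gives $E\Delta(\tilde h)\le(1+\epsilon)E\Delta^k+C/(n\eta)$. Theorem 3.3 completes the proof. □

Next we show that the lengths of the runs must enter the penalty. Other limitations of penalties in the intervals problem are discussed in [KMNR97].

**Theorem 4.2** *Fix $\eta\in(0,1-\epsilon]$. In Example 3.5, take $r=2\ell$ and $\ell=\alpha(\log n)/n$, where $1/\alpha:=8\log\frac2{1-\eta}$. Then the estimator of Theorem 3.3 has $E\Delta(\hat h_n)=O(1/n)$.*

*Let $\check h$ minimize $L_n(h)+\operatorname{pen}(K(h))$ over $\mathcal H$, where $\operatorname{pen}$ is strictly increasing and may depend on the data and on the distribution. Then*
$$P\big(\Delta(\check h)\ge\alpha\eta(\log n)/n\big)\to1.$$

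**Proof** By Example 3.5, $B((1-\epsilon)n)=0$ for large $n$. This gives the first claim.

Let $R$ be the run of length $\ell$, let $R^+$ be the concentric interval of length $3\ell$, and put $k:=\lceil4n\ell\rceil$. With probability tending to one, $R^+$ contains fewer than $k$ features.

Divide the smallest $\lfloor n/5\rfloor$ features into blocks of $k$ consecutive ones. A block has all its labels opposite to $h_0$ with probability $((1-\eta)/2)^k\ge cn^{-1/2}$. These events are independent of each other and of the features. So, with probability tending to one, such a block exists, lies in $[0,1/4]$, and the first such block spans a length at least $\ell$. For the last point, note that its span has a $\mathrm{Beta}(k-1,n-k+2)$ law.

Work on these events. Let $I$ be the half-open interval from the first feature of that block to just beyond its last one. We choose it so that it contains no further feature, and no threshold of $\check h$ after the last feature.

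Suppose $|\{\check h\ne h_0\}|<\ell$. Then $\check h$ agrees with $h_0$ at a point of $R$, and its run through that point lies in $R^+$. There are three cases.

1. If $\check h=h_0$ on $I$, flip both that run and $I$. The number of errors decreases and $K$ does not increase.
2. If $\check h$ takes both values on $I$, set it to $-h_0$ there. Neither the number of errors nor $K$ increases. If the number of errors is unchanged, then $K$ decreases.
3. If $\check h=-h_0$ on $I$, then $|\{\check h\ne h_0\}|\ge\ell$.

Each case is a contradiction. Hence $\Delta(\check h)\ge\eta\ell$. □

## 5 Local lower bounds

It remains to show that neither term of Theorem 3.3 can be improved, whatever the Bayes rule. For a measurable classifier $h$, let $P_h$ be the law with uniform $X$ and $E(Y\mid X)=\eta h(X)$. The relative entropy is
$$\mathrm{KL}(P_h,P_{h'})=\eta\beta\,|\{h\ne h'\}|,\tag{5.1}$$
which is $\beta$ times the excess risk of $h'$ under $P_h$.

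### 5.1 General inequalities

Let $\psi$ be a random parameter determining a Bayes rule $h_0^\psi$. Given $\psi$, the observations are i.i.d. from $P_\psi:=P_{h_0^\psi}$. Let $\Delta_\psi$ be the excess risk under $P_\psi$, and let $I_m$ be the mutual information between $\psi$ and the first $m$ observations.

Reading a Bayes risk from the growth of information is a classical idea, see [HO97] and [GSV05]. We use the following standard inequalities.

**Lemma 5.1** *(i) For $m>n$, every estimator $\bar h$ based on $n$ observations satisfies*
$$E\Delta_\psi(\bar h)\ge\frac{I_m-I_n}{(m-n)\beta}.$$

*(ii) If $h(\psi)$ takes values in a finite set $\mathcal S$ of classifiers, then*
$$I_n\le\log\#\mathcal S+n\beta\,E\Delta_\psi(h(\psi)).$$

*(iii) Let $g^\psi$ be a classifier depending on $\psi$, and let $E'$ integrate over an independent copy $\psi'$ of $\psi$. Then*
$$I_m\ge-bm\,E\Delta_\psi(g^\psi)-E\log E'\exp\big\{-bm\big(L_m(g^{\psi'})-L_m(h_0^\psi)\big)\big\}.$$

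**Proof** Mutual information is at most the mean relative entropy from the conditional law of the data to any fixed law.

For (i), condition on the first $n$ observations and on any randomization in $\bar h$. Use the law $P_{\bar h}^{m-n}$ for the remaining observations, and apply the chain rule and (5.1).

For (ii), use the uniform mixture of the $P_h^n$ with $h\in\mathcal S$. It dominates $P_{h(\psi)}^n/\#\mathcal S$.

For (iii), apply the Donsker–Varadhan inequality $\mathrm{KL}(Q,Q_0)\ge E_Q\varphi-\log E_{Q_0}e^\varphi$. Here $Q$ is the posterior, $Q_0$ the prior, and $\varphi(\psi)=-bmL_m(g^\psi)$. Average over the data, then add and subtract $bmEL_m(h_0^\psi)$. □

### 5.2 Optimality at every Bayes rule

Let $\Psi$ be the set of increasing bijections $\psi$ of $[0,1]$ whose difference quotients lie in $[(1+\epsilon)^{-1},1+\epsilon]$. Write $h^\psi:=h\circ\psi^{-1}$. The local minimax risk at $h_0$ is
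$$\mathcal R_n(h_0):=\inf_{\bar h}\sup_{\psi\in\Psi}E_{P_\psi^n}\Delta_\psi(\bar h).$$
The infimum is over all estimators, including those designed for the given $h_0$ and $\eta$. Such an estimator knows the number of thresholds, and it knows the length of each run up to a factor $1+\epsilon$.

**Theorem 5.2** *Let $h_0$ be measurable and $0<\eta\le1-\epsilon$. Compute $B$ and $V$ under $P_{h_0}$. For every $n$ and every $t\in[(1+\epsilon)n,3n]$,*
$$\mathcal R_n(h_0)\ge(1-\epsilon)B(t)-CV(n),\tag{5.2}$$
$$\mathcal R_n(h_0)\ge c\Big(V(n)-\frac1{n\eta}\Big).\tag{5.3}$$

**Proof of (5.2)** Since $V(n)\ge1/n$, we may assume $n\ge2/\epsilon$. Put $m:=\lfloor(1+\epsilon)n\rfloor$, so that $m-n\ge\epsilon n/2$.

Let $g$ attain $V(n)$. Write $K:=K(g)$ and $D:=D(g)$, and let $\ell_0,\dots,\ell_K$ be the lengths of its runs. If $K\ge1$, then every $\ell_j\ge1/(n\eta^2)$, since otherwise flipping run $j$ would improve on $g$.

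Take $U_0,\dots,U_K$ independent and uniform on $[1,1+\delta]$. Let $\psi$ have slope $U_j/\sum_i\ell_iU_i$ on run $j$ of $g$. All slopes lie in $[(1+\delta)^{-1},1+\delta]$, so $\psi\in\Psi$.

*Upper bound on $I_n$.* Put $s_1:=(1+\delta)n\beta$, and take $h$ from Lemma 3.1(i) with $s=s_1$. Let $h(\psi)$ be $h^\psi$ with its thresholds rounded down to the grid. Then
$$\Delta_\psi(h(\psi))\le(1+\delta)\Delta(h)+\eta K/N.$$
As $\psi$ varies, the $j$th rounded gap takes at most $3+N\ell_j(h)$ values. The gaps sum to one, so we may omit the one belonging to the longest run of $h$. That run has length at least $1/(K+1)$. Hence $h(\psi)$ takes at most $(K+1)e^{\Lambda(h)}$ values. Lemma 5.1(ii) gives
$$I_n\le\Phi(s_1)+CD.\tag{5.4}$$

*Lower bound on $I_m$.* We check (3.3) for $a=1$ and the deterministic weights $w(v):=P(g^\psi\in\mathcal H_v)$.

Select $k\ge1$ of the $K$ thresholds of $g$. They divide the runs into $k+1$ blocks, with $k_r$ runs in block $r$. The sums $\sum_j\ell_jU_j$ over the blocks are independent. The $r$th sum has density at most $1/(\delta\max\ell_j)$, and its value is at most $2k_r\max\ell_j$, with maxima taken over the block. So its density at $x$ is at most $2k_r/(\delta x)$.

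Write these sums as $yx_0,\dots,yx_k$, with $\sum_rx_r=1$ and $y\in[1,1+\delta]$. The $x_r$ are the gaps determined by the selected thresholds of $g^\psi$, and $Nx_r\ge1$. The Jacobian is $y^k$, and $\prod_rk_r\le2^{K+1}$. After integrating out $y$, the density of the selected thresholds at a tuple $\tau$ is at most
$$C^{K+1}\prod_{r=0}^k\frac1{x_r}\le C^{K+1}\prod_{r=0}^k\frac{4N}{3+Nx_r}\le(4C)^{K+1}N^ke^{-\Lambda(\tau)}.$$
By (3.2), they round to a given $u$ with probability at most $C^{K+1}e^{-\Lambda(u)}$. This also holds for $k=0$. There are at most $2^K$ selections, and $w(v)=0$ unless $|v|=K$. So (3.3) holds with $\Gamma=C^{K+1}$.

Condition on $\psi$ and apply Lemma 3.2 under $P_\psi$, with $\gamma=0$ and with $g^\psi$ in place of $g$. The sum in that lemma dominates the mean $E'$ in Lemma 5.1(iii), and $\Delta_\psi(g^\psi)\le2\Delta(g)$. With $\Phi_\psi$ denoting $\Phi$ under $P_\psi$, we get
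$$I_m\ge E\,\Phi_\psi((1-\theta)bm)-CD.$$

For $K(h)\le K$, one has $\Delta(h)\le(1+\delta)\Delta_\psi(h^\psi)$ and $\Lambda(h)\le\Lambda(h^\psi)+(K+1)\delta$. Lemma 3.1(i) under $P_\psi$ therefore gives $\Phi_\psi(s)\ge\Phi(s/(1+\delta))-CD$ for $s\le2n\beta$. Since $\theta\le\delta$,
$$I_m\ge\Phi(s_2)-CD,\qquad s_2:=(1-3\delta)m\beta.\tag{5.5}$$

*Conclusion.* We have $s_2\le t\beta$ and
$$s_2-s_1\ge(m-n-6\delta n)\beta\ge(1-\epsilon)(m-n)\beta.$$
By (5.4), (5.5) and (2.1),
$$I_m-I_n\ge(1-\epsilon)(m-n)\beta B(t)-CD.$$
As $(m-n)\beta\ge\epsilon n\eta$, Lemma 5.1(i) yields (5.2). □

**Proof of (5.3)** For an interval $I$, let $\pi_I$ be the proportion of $I$ on which $h_0=1$, and put $o(I):=|I|\min(\pi_I,1-\pi_I)$. Divide $[0,1)$ into $J:=\lceil n\eta^2\rceil+1$ equal cells. Let $O$ be the sum of $o(I)$ over all unions $I$ of two adjacent cells. Taking every second union gives a disjoint family $\mathcal I$ with $\sum_{I\in\mathcal I}o(I)\ge O/2$.

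On each $I\in\mathcal I$, let $\psi$ either be the identity or have derivative
$$1+\frac\epsilon2\big(\mathbb 1(h_0=1)-\pi_I\big).$$
Elsewhere let it be the identity. Both choices map $I$ onto itself, and all resulting maps lie in $\Psi$.

The second choice enlarges the measure of $I\cap\{h_0=1\}$ by $\frac\epsilon2\pi_I(1-\pi_I)|I|$. So switching the choice on $I$ changes the Bayes rule on a subset of $I$ of measure at least $\epsilon\,o(I)/4$. By (5.1), the two laws of the sample have relative entropy at most $2n\eta\beta/J\le4/\epsilon$.

The Bretagnolle–Huber inequality states that $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. Averaging over independent uniform choices, as in Assouad's lemma (see [Tsy09], Chapter 2), gives
$$\mathcal R_n(h_0)\ge\sum_{I\in\mathcal I}\frac\eta2\cdot\frac{\epsilon\,o(I)}4\cdot\frac{e^{-4/\epsilon}}2\ge c\,\eta O.$$

If $n\eta^2\le1$, then $J=2$, and the better constant classifier has excess risk $\eta O$. This gives (5.3).

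If $n\eta^2>1$, then $J\le3n\eta^2$. Let $g'$ take the majority value of $h_0$ on each cell. Since $o$ is superadditive, $\Delta(g')\le\eta O$. Each threshold of $g'$ separates two cells whose union has $o(I)\ge1/(2J)$, so $K(g')\le2JO$. Thus $V(n)-1/(n\eta)\le7\eta O$, and (5.3) follows. □

**Corollary 5.3** *Under the conditions of Theorem 3.3, let $n\ge2$ and $n_*:=\lfloor(1-2\epsilon)n\rfloor$. If $|f|\equiv\eta$, then for every measurable $h_0$,*
$$E\Delta(\hat h_n)\le(1+3\epsilon)\mathcal R_{n_*}(h_0)+CV(n)\quad\text{and}\quad E\Delta(\hat h_n)\le C\Big(\mathcal R_{n_*}(h_0)+\frac1{n\eta}\Big).$$
*For an arbitrary $f$ satisfying Assumption (B), the second inequality holds with $C/\eta$ in place of $C$.*

**Proof** The value $t=(1-\epsilon)n$ lies in $[(1+\epsilon)n_*,3n_*]$, and $V(n)\le V(n_*)\le3V(n)$. For $|f|\equiv\eta$, combine Theorems 3.3 and 5.2.

In general, mark quantities under $P_{h_0}$ by a superscript $0$. Then $\Delta^0\le\Delta\le\Delta^0/\eta$. With $s=n/\lambda$, it follows that
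$$\Phi(s)\le sB^0(t)/\eta+\Lambda(h_t^0),\qquad\Phi((1-2\gamma_0)s)\ge\Phi^0(t\beta)\ge\Lambda(h_t^0).$$
So (2.2) gives $E\Delta(\hat h_n)\le C(B^0(t)+V^0(n))/\eta$. Now apply Theorem 5.2. □

For fixed $\eta$, as in [Moh06], one estimator thus attains the order of $\mathcal R_{n_*}(h_0)+1/n$ at every distribution satisfying Assumption (B). Sharpness of the leading constant is asserted only for a constant noise level, and only where $B$ dominates $V$.

Finally, in Example 3.5 fix $\eta$, let $nr\to\infty$, and take $\ell=(1-\epsilon)\log(nr)/(n\eta\beta)$. Theorems 3.3 and 5.2 give
$$\mathcal R_n(h_0)\ge\big((1-\epsilon)^2-o(1)\big)\frac{\log(nr)}{n\beta},\qquad E\Delta(\hat h_n)\le(1+o(1))\frac{\log(nr)}{n\beta}.$$
Every order between the lower bound $1/n$ and the upper bound $(\log n)/n$ of [Moh06] is therefore the true local rate along some sequence of Bayes rules with three thresholds.
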